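# Spectral Graph Neural Networks and Minor-Free Homomorphism Counts are Incomplete on Asymmetric Regular Graphs with a Simple Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs with distinct eigenvalues are a natural test case for spectral Graph Neural Networks (GNNs). The main theorem of Hordan, Bechler-Speicher, Lifshitz and Dym states that the network EPNN confuses two simple spectrum inputs that have no non-trivial automorphisms. Incompleteness has since been proved for much stronger invariants, using graphs with many automorphisms. We show that these automorphisms are unnecessary. For every $t$, we construct non-isomorphic, asymmetric, regular, unweighted graphs with a simple spectrum and $t^{O(1)}$ nodes that admit equally many homomorphisms from every $K_t$-minor-free graph. They defeat EPNN, its equivariant extension, and any prescribed level of the Weisfeiler–Leman hierarchy. Although every node is its own orbit, these methods uniquely identify at most one node. The main tool is a lifting theorem for all parity systems with long equations and no short cycles.

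## 1 Introduction

Spectral GNNs combine message passing with the eigenvectors of a graph. When the eigenvalues are distinct, each unit eigenvector is determined up to sign, and isomorphism can be tested in polynomial time. One might therefore expect these networks to be complete on such graphs.

Hordan et al. [1] studied this question for the Eigenspace Projection GNN (EPNN). Their Theorem 1 concerns two real eigendecompositions and has three parts: the inputs are not isomorphic, EPNN does not separate them, and neither has a non-trivial automorphism. The second part has been strengthened considerably. No level of the Weisfeiler–Leman (WL) hierarchy is complete on simple spectrum graphs [2, 3], and homomorphism counts from a class excluding a minor never determine all graphs [4].

The third part has not kept pace. The counterexamples in [2, 4] come from the Cai–Fürer–Immerman (CFI) construction [5], which has an automorphism for every cycle of its base graph. Attaching colors to its fibers does not remove these automorphisms. This leaves open whether minor-free counts are complete on *asymmetric* simple spectrum graphs. These are also exactly the simple spectrum graphs on which an equivariant network could assign unique node identifiers, another question considered in [1].

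Our contributions are the following.

1. We prove that counts from any class excluding a minor are incomplete on asymmetric simple spectrum graphs (Theorem 1). Our graphs are unweighted and regular, so the result covers the adjacency matrix, the Laplacian and the normalized Laplacian simultaneously.
2. We prove a lifting theorem for parity systems with long equations and no short cycles (Theorem 2). It applies to systems with trivial kernel, which CFI graphs cannot encode.
3. We show that node identification fails on our graphs, even after marking nodes (Theorem 3).
4. We deduce that the same graphs defeat EPNN, equiEPNN and $k$-WL (Section 4.4).

## 2 Related work

### 2.1 Spectral invariant GNNs

Zhang et al. [6] introduced EPNN as a common upper bound for many spectral architectures, and Gai et al. [7] described its power through homomorphism counts. Such counts also describe stronger tests. Graphs of treewidth at most $k$ correspond to $k$-WL [8], and planar graphs correspond to quantum isomorphism [9]. Both classes exclude a minor.

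### 2.2 Expressivity on simple spectrum graphs

Hordan, Dym and Seppelt [2] constructed simple spectrum multigraphs with $\Theta(k)$ nodes that $k$-WL confuses. Like them, we decompose functions on four-element fibers into characters. Our graphs are polynomially larger than theirs.

Maehara [3] showed that a class whose counts are complete on simple spectrum graphs has unbounded treewidth and Euler genus and contains a graph with a $K_7$ minor. He asked whether arbitrarily large clique minors are necessary. The corresponding conjecture of Roberson [10] for general graphs was proved for vortex-free classes by Neuen and Seppelt [11], and in full in [4]. Since Maehara gives a transfer to simple spectrum graphs that respects minor-closed classes, we do not claim the bare answer to his question as new. To our knowledge, none of these works yields asymmetric examples.

### 2.3 Asymmetric constructions and parity systems

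Obtaining asymmetry from a parity system with trivial kernel is the idea behind the multipedes of Gurevich and Shelah [12]; see also Neuen and Schweitzer [13]. Their lower bounds concern counting logic and refinement algorithms. Such systems also give asymmetric graphs with quantum symmetry [14].

Our proof uses several further known ideas. Passing from homomorphism counts to parity certificates is due to Roberson [10]. Apices and clique-sums are treated for CFI certificates in [11]. Drawing certificates on surfaces follows the pictures of Slofstra [15], and our use of girth is a form of small cancellation, applied to linear systems by Slofstra and Zhang [16].

## 3 Problem statement

### 3.1 Spectral graph decomposition

Graphs are finite, simple and unweighted. A graph is *asymmetric* if its only automorphism is the identity. It has a *simple spectrum* if its adjacency matrix $A$ has distinct eigenvalues. For a $d$-regular graph, the Laplacians $dI-A$ and $I-A/d$ have the same eigenspaces as $A$, so the choice of matrix is immaterial.

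### 3.2 EPNN and equiEPNN

Let the columns of $V$ be some or all of the unit eigenvectors, with eigenvalues $\vec\lambda$. Write $V_i$ for row $i$ and $\odot$ for the entrywise product. The network equiEPNN [1] starts from $h_i=V_i\odot V_i$ and repeatedly performs the simultaneous updates

$$
h_i\leftarrow\Phi\big(h_i,\vec\lambda,\{\!\{(h_j,V_i\odot V_j)\}\!\}_j\big),\qquad
V_i\leftarrow V_i+\sum_jV_j\odot\Psi(h_i,h_j,V_i\odot V_j).
$$

The functions $\Phi,\Psi$ are arbitrary and may vary between layers. The output is a function of the multiset of final features $h_i$. EPNN is the case $\Psi=0$.

### 3.3 Homomorphism counts

We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. If $F$ has distinct roots $u_0,\dots,u_s$, then $\hom(F,G;g_0,\dots,g_s)$ counts those sending each $u_j$ to $g_j$.

**Definition 1 (Completeness).** A class $\mathcal F$ is *complete* on a class $\mathcal D$ if, for any non-isomorphic $G,G'\in\mathcal D$, some $F\in\mathcal F$ has $\hom(F,G)\ne\hom(F,G')$.

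### 3.4 Parity systems

A *parity system* consists of a finite set $E$ of variables and a set $\mathcal R$ of subsets of $E$, called *rows*, whose union is $E$. Given $b\in\mathbb F_2^{\mathcal R}$, a *$b$-solution of the row $R$* is a vector $a\in\mathbb F_2^R$ with $\sum_{x\in R}a_x=b_R$. Two such vectors *agree* if they coincide on their common variables.

**Definition 2 (Wide systems).** A system is *$\Delta$-wide* if every row has at least $\Delta$ variables and the row–variable incidence graph has girth at least $14$.

## 4 On incompleteness in the absence of symmetry

We first describe the counterexamples and state the main theorem. We then present the lifting theorem behind it, followed by the consequences for node identification and spectral GNNs.

### 4.1 Minor-free counts are incomplete

Fix $t\ge5$. Let $\Delta=t^{O(1)}$ be an even number at least as large as the number $\Delta(2t)$ in Theorem 2 below.

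**Lemma 1.** There is a constant $c_0$ such that, for every even $\Delta\ge4$ and $n\ge\Delta^{c_0}$, there is a $\Delta$-wide system on $n$ variables with these properties:

- There are at least $2n$ rows, each of size $\Delta+1$.
- Each variable lies in a positive even number of rows, and this number is at most $\Delta^{O(1)}$.
- The homogeneous system has only the zero solution.

Take this system. Using new variables for each row $R=\{x_0,\dots,x_\Delta\}$, replace its equation by the chain

$$
x_0+x_1+y_1=b_R,\qquad y_{j-1}+x_j+y_j=0\quad(2\le j\le\Delta-2),\qquad y_{\Delta-2}+x_{\Delta-1}+x_\Delta=0.
$$

We call the variable sets of these equations *triples*, and let $M$ be their number. Each $b$-solution of $R$ extends uniquely to its chain, and every solution of one triple extends to a solution of the chain. The homogeneous system still has only the zero solution.

Two triples share at most one variable, and each variable lies in a positive even number of triples. Hence the number $d_v$ of other triples meeting a triple $v$ is odd.

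Assign to each triple $v$ a prime $p_v=2m_v+1$ with $m_v$ even, as specified in Appendix A.1. The graph $G_b$ has a *central node* and the nodes $(v,i,a)$, where $1\le i\le m_v$ and $a$ is one of the four solutions of the equation of $v$. The nodes with given $(v,i)$ form a *fiber*. The fibers of $v$ form its *gadget*, and the fiber $(v,1)$ is its *port*. The edges are as follows.

- Each port is a clique.
- If distinct triples $v,w$ share $x$, then $(v,1,a)\sim(w,1,a')$ exactly when $a_x=a'_x$.
- We have $(v,i,a)\sim(v,i+1,a')$ when $i$ is odd and $a\ne a'$, or when $i$ is even and $a=a'$.
- The central node is adjacent to all nodes $(v,m_v,a)$.
- Some further pairs of fibers are joined completely. They are chosen in Appendix A.1, independently of $b$, to make $G_b$ regular of degree $4M$.

**Theorem 1 (Incompleteness on asymmetric graphs).** There is a constant $c$ such that, for all $t\ge5$ and $n\ge t^c$, there are $2^n$ connected regular graphs with a simple spectrum and at most $n^{21}$ nodes for which the following statements hold:

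1. No two of the graphs are isomorphic.
2. For every $K_t$-minor-free graph $F$, they all admit the same number of homomorphisms from $F$.
3. None of them has a non-trivial automorphism.

Thus no class excluding a minor is complete on asymmetric regular simple spectrum graphs.

*Proof idea.* The adjacency matrix of $G_b$ splits into one block per variable and one further block. Modulo $2$, each eigenvalue of a gadget appears in four blocks. A calculation modulo $8$ separates these four copies. The spectral decomposition then shows that an isomorphism $G_b\to G_{b'}$ determines, and is determined by, a solution of the system with right-hand side $b+b'$. This gives parts 1 and 3. For part 2, Theorem 2 lets us translate homomorphisms into $G_b$ to homomorphisms into $G_{b'}$. The full proof is in Appendices A.3–A.5.

**Remark.** In the version of [1] that we consulted, the two displayed $12\times6$ matrices are isomorphic: negate columns 1 and 3 of $U$, and exchange rows $2j-1$ and $2j$ for every $j$. The underlying parity system is square, so a trivial kernel makes it solvable for every right-hand side. Lemma 1 avoids this by providing more rows than variables. Theorem 1 and Proposition 1 below establish all three intended properties without using that example.

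### 4.2 When can a parity system be solved along a graph?

**Theorem 2 (Lifting).** For $t\ge5$ there is $\Delta(t)=t^{O(1)}$ with the following property. Take a $\Delta(t)$-wide system, any $b$, a $K_t$-minor-free graph $F$, and any map $\varphi:V(F)\to\mathcal R$. Then one can choose a $b$-solution of $\varphi(u)$ for every vertex $u$ so that the solutions at adjacent vertices agree. Pairwise agreeing solutions may be prescribed on any one clique of $F$.

The system itself need not be solvable, and a variable may occur in any number of rows. CFI graphs correspond to systems in which every variable occurs twice.

*Proof idea.* A failure to lift has a parity certificate. The graph minor structure theorem reduces it to a drawing on a surface with a bounded number of exceptional vertices. Starting from these vertices, we assign to faces sets of variables that are covered by few rows. A convexity lemma and Euler's formula show that this process reaches all but boundedly many faces. The remaining inconsistencies involve too few rows to support a linear dependency. The full proof is in Appendix A.2.

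### 4.3 Unique node identification

Hordan et al. [1] give a sufficient condition for EPNN to identify all nodes: the input is asymmetric and each eigenvector has at most one zero. Asymmetry alone is insufficient, even for far stronger models.

**Theorem 3 (Failure of node identification).** Let $G$ be one of the graphs constructed for Theorem 1.

1. For every $K_t$-minor-free $F$ with one root, $\hom(F,G;g)$ is constant as $g$ ranges over a fiber. Thus all nodes but one lie in indistinguishable groups of four.
2. Fix any $s<t$ nodes $g_1,\dots,g_s$. There is a set of fibers containing at least a $1-n^{-1/2}$ fraction of the nodes such that $\hom(F,G;g,g_1,\dots,g_s)$ is constant on each of them, for every $K_t$-minor-free $F$ with $s+1$ roots.

The proof is in Appendix A.5.

### 4.4 Incompleteness of spectral GNNs

**Proposition 1.** EPNN and equiEPNN do not separate the graphs $G_b$, or two nodes of one fiber, after any number of iterations.

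A direct proof is in Appendix A.6.

**Corollary 1.** For every $k$, there are non-isomorphic, asymmetric, regular, simple spectrum graphs with $(k+1)^{O(1)}$ nodes that are $k$-WL indistinguishable and quantum isomorphic.

*Proof.* Take $t=\max(5,k+2)$. Planar graphs and graphs of treewidth at most $k$ have no $K_t$ minor. Equality of counts from the first class is equivalent to quantum isomorphism [9], and from the second to $k$-WL indistinguishability [8]. ∎

## 5 Future work

The degree of our graphs grows with their size, and we do not know whether Theorem 1 holds for cubic graphs. We have not optimized any exponent. Finally, our spectral argument is arithmetic and does not give an inverse polynomial gap between real eigenvalues. Counterexamples with such a gap would be of interest for numerically stable models.

## Appendix A Proofs

### A.1 Details of the construction

**Proof of Lemma 1.** By Erdős and Sachs [17], there is a $(\Delta+1)$-regular graph $K$ of girth at least $7$ with $\kappa=\Delta^{O(1)}$ edges. Start with variables $1,\dots,n$ and no rows. At step $i$ we use $i$ and $\kappa-1$ other variables, its *partners*. We maintain three conditions: the incidence graph has girth at least $14$, no variable is a partner more than $2\kappa$ times, and after step $i$ the first $i$ columns of the system are independent.

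Before step $i$, the first $i$ columns have at most one nonempty dependency. If it exists, it contains $i$; call it $Y$. Otherwise put $Y=\{i\}$.

Fewer than $n/2$ variables have been partners $2\kappa$ times, and the incidence graph has maximum degree $O(\kappa)$. For large $c_0$ we can therefore greedily choose $2\kappa$ of the other variables at distance more than $12$ from one another and from $i$. Take as partners $\kappa-1$ of them that lie all inside $Y$ or all outside $Y$. Identify the partners and $i$ with the edges of $K$. For each vertex of $K$, add the row of its incident edges.

A new cycle either lies in the subdivision of $K$ or contains an old path between two chosen variables. So the girth condition is preserved. A new row through $i$ meets $Y$ in $1$ or $\Delta+1$ variables, an odd number, so the first $i$ columns are now independent. Each step adds at least two rows and puts each chosen variable in exactly two of them. ∎

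**The primes.** For large $M$ we choose distinct primes $p_v\equiv1\pmod4$ in $(M^9,2M^9]$ such that:

- **(P1)** any two differ by at most $M^3$, and no three form an arithmetic progression;
- **(P2)** the multiplicative order of $2$ modulo each $p_v$ exceeds $M^4$.

Since $2^d-1$ has fewer than $d$ prime factors, at most $M^8$ odd primes violate (P2). By the prime number theorem for the class $1\bmod4$, the interval contains $\Omega(M^9/\log M)$ primes of this class satisfying (P2). Some subinterval of length $M^3$ therefore contains $\Omega(M^3/\log M)$ of them. Scan these in increasing order, keeping a prime unless it completes a progression with two kept primes. Fewer than $M^2$ are rejected before $M$ are kept.

**Regularity.** Under the first four edge rules, the central node has degree $4M$, nodes in the port of $v$ have degree $2d_v+6$, and all other nodes have degree $4$. Let $Q_0$ be the graph on the fibers recording which distinct fibers are already joined. We need a graph $Q$ on the fibers, edge-disjoint from $Q_0$, with degree $M-(d_v+3)/2$ at the port of $v$ and degree $M-1$ elsewhere.

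These targets are positive integers. Let $n_x$ be the number of triples containing $x$. All $n_x$ are even, and hence so is $M$. Therefore

$$\sum_v(d_v+1)=\sum_xn_x^2-2M\equiv0\pmod4.$$

The number of fibers is even as well, so the targets have even sum.

Choose $Q$, edge-disjoint from $Q_0$, with as many edges as possible and no degree above its target. Suppose some target is missed. Then either two fibers $i,j$ are deficient, or one fiber $i=j$ is deficient by at least two.

The graph $Q\cup Q_0$ has maximum degree at most $2M$ and at least $M^{10}/2$ vertices. Thus some $i'$ has distance at least three from $i$ and $j$. It is not deficient, since otherwise we could add $ii'$. So it has a $Q$-neighbor $j'$. Replacing $i'j'$ by $ii'$ and $jj'$ contradicts maximality. Hence $Q$ exists, and we join two fibers completely when they are adjacent in $Q$.

### A.2 Proof of the lifting theorem

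A graph $H$ is *$k$-almost-embeddable* if deleting at most $k$ *apices* leaves an edge-disjoint union $H_0\cup H_1\cup\dots\cup H_h$, with $h\le k$, as follows.

- $H_0$ is embedded in a closed connected surface of Euler genus at most $k$.
- The *vortices* $H_1,\dots,H_h$ are pairwise vertex-disjoint and correspond to disjoint closed discs in the surface.
- The disc of $H_i$ meets $H_0$ exactly in the common vertices $u_1,\dots,u_q$ of $H_0$ and $H_i$, which occur in this order on its boundary.
- $H_i$ has a path decomposition $B_1,\dots,B_q$ with $u_j\in B_j$ and $|B_j|\le k+1$.

**Structure theorem** ([18], with the bound of [19, Theorem 1.1]). *For $t\ge5$ there is $k=t^{O(1)}$ such that every $K_t$-minor-free graph is a spanning subgraph of a graph $H$ with a tree decomposition in which adjacent bags meet in cliques and every bag induces a $k$-almost-embeddable graph.*

A clique on $q$ non-apex vertices of a bag satisfies $\binom q2\le3q+3k+kq$, so $q\le2k+9$. Thus cliques of $H$ have at most $3k+9$ vertices. Put

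$$\rho=k+2,\qquad\sigma=100\rho^3,\qquad\Delta(t)=3\sigma+4k+9.$$

#### Sets covered by few rows

In Lemmas 2–4 the system is $3\sigma$-wide. Sums of sets are symmetric differences. For $S\subseteq\mathcal R$, put $\partial S=\sum_{R\in S}R$. For $a\subseteq E$ we use the following terms.

- $\tau(a)$ is the least number of rows whose union contains, or *covers*, $a$.
- $\alpha(a)$ is the largest size of an *independent* subset of $a$, meaning one with no two elements in a common row.
- $a$ is *null* if $a=\partial S$ for some $S$ with $|S|\le\sigma$.

**Lemma 2.**

(a) If a set $U$ of rows covers $\partial S$ and $|S|+|U|\le3\sigma$, then $S\subseteq U$.

(b) Suppose $|S_j|\le\sigma$ and $\tau(\partial S_1+\dots+\partial S_j)\le\sigma$ for all $j\le q$. Then $|S_1+\dots+S_q|\le\sigma$. In particular, a sum of null sets is null if all its partial sums have $\tau\le\sigma$.

(c) $\alpha(a)\le\tau(a)\le\alpha(a)^2$.

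*Proof.* (a) Every variable of a row $R\in S\setminus U$ would lie in another row of $S\cup U$. There are fewer than $3\sigma$ such rows, and each meets $R$ at most once. This is impossible.

(b) Use induction. The next partial sum has at most $2\sigma$ elements, so by (a) it lies in a set of at most $\sigma$ rows.

(c) The first inequality is immediate. For the second, take a maximal independent $I\subseteq a$. For $x\in I$, consider the rows through $x$ that contain another element of $a$. Choosing one such element from each row gives an independent set, by the girth condition. Thus at most $\alpha(a)$ rows cover $x$ and all elements of $a$ sharing a row with it. Together these rows cover $a$. ∎

**Lemma 3 (Convexity).** Let $x\ne y$ lie in a common row. Suppose $a+a'$ is null, $\alpha(a+\{x\})\le\rho$, and $\alpha(a'+\{y\})\le\rho$. Then there is $r\subseteq E$ with $a+r$ null and $\alpha(r)\le\rho$.

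*Proof.* Write $a+a'=\partial S$ with $|S|\le\sigma$, and let $S'=\{R\in S:|a\cap R|\ge\rho+2\}$. Every $R\in S\setminus S'$ has

$$|a'\cap R|\ge3\sigma-\sigma-(\rho+1)\ge\rho+2.$$

Set $r=a+\partial S'=a'+\partial(S\setminus S')$. Suppose $I\subseteq r$ is independent and has size $\rho+1$. It omits $x$ or $y$. Assume it omits $x$; the other case is the same with $a',S\setminus S',y$ in place of $a,S',x$.

An element $w\in I\setminus a$ lies in some $R\in S'$. The other $\rho$ elements of $I$ lie outside $R$. By the girth condition, each of them shares a row with at most one variable of $R$. We can therefore replace $w$ by an element of $(a\cap R)\setminus\{x\}$ and preserve independence. Repeating this gives an independent subset of $a\setminus\{x\}$ of size $\rho+1$, a contradiction. ∎

#### Certificates on a surface

A *diagram* is a multigraph embedded in a closed connected surface of Euler genus at most $k$, not necessarily cellularly. It has *row vertices* colored by rows, *variable vertices* colored by variables, and at most $k$ *hubs*. Every edge $e$ has a label $\ell(e)=\{x\}$. Write $\ell(u)$ for the sum of the labels at $u$. We require:

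- An edge labeled $\{x\}$ joins a row vertex whose color contains $x$ to a hub or to a variable vertex of color $x$.
- A row vertex $u$ of color $R$ has $\ell(u)\in\{\varnothing,R\}$. All other vertices have $\ell(u)=\varnothing$.
- The edges at each hub can be listed in rotation order so that every initial sum of labels has $\tau\le\rho$.

The *charge* $c(u)$ is $\{R\}$ if $\ell(u)$ is a row $R$, and $\varnothing$ otherwise. Thus $\ell(u)=\partial c(u)$.

**Lemma 4.** The charges of a diagram sum to $\varnothing$.

*Proof.* **Step 1: Reduction.** If two vertices of the same color lie on a common face, merge them along an arc in that face. Delete pairs of parallel edges between row and variable vertices, and delete isolated vertices. These operations preserve the requirements and the total charge. Apply them until none is possible. We may assume that an edge remains. There are no loops, and the condition on $\ell(u)$ excludes vertices of degree one.

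Next draw a small circle around each hub. Put a new vertex at each crossing, give both halves of a crossed edge its old label, and label the arcs of the circle by $\varnothing$. The new vertices have empty label sum and empty charge. At every vertex, the labels in any interval of consecutive edges have a sum with $\tau\le2\rho$.

**Step 2: Potentials.** We assign to each face $f$ a *potential* $r(f)\subseteq E$ with $\alpha(r(f))\le\rho$. An edge $e$ with faces $f,f'$ on its two sides has *defect*

$$d(e)=\ell(e)+r(f)+r(f').$$

Give the faces inside each circle the initial sums at its hub. The edges inside the circles then have empty defect. As long as possible, choose an edge between an assigned and an unassigned face, and give the latter a potential with $\alpha\le\rho$ that makes the defect of this edge null.

Call the faces that remain *far*, and give them potential $\varnothing$. A potential can always be copied across an arc labeled $\varnothing$, so far faces do not touch the circles.

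For consecutive edges $e_1,\dots,e_j$ at a vertex, preceded by the face $f_0$ and followed by $f_j$, we have

$$\sum_{i\le j}d(e_i)=\sum_{i\le j}\ell(e_i)+r(f_0)+r(f_j).\tag{1}$$

By Lemma 2(c), this set has $\tau\le4\rho^2$. The sum of all defects at $u$ is the null set $\ell(u)$. This implies:

> $(*)$ If all edges at a vertex, apart from one or two specified edges, have null defects, then the defects of the specified edges have a null sum.

Indeed, the other edges form at most two intervals. Each interval has a null sum by Lemma 2(b). A second application of that lemma adds these sums to $\ell(u)$.

**Step 3: There are few far faces.** Let $q$ be their number. Let $Y$ be the subgraph formed by the edges that have a non-null defect or border a far face. It has no vertex of degree one: at a vertex on a far face, both edges of that corner lie in $Y$, and at other vertices $(*)$ applies.

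Every face that is not far can be reached from the inside of a circle without crossing $Y$, and no edge inside a circle belongs to $Y$. So the embedded graph $Y$ has at most $k+q$ faces. By Euler's inequality, the cycle rank of an embedded graph is at most the Euler genus plus the number of faces. Hence the cycle rank of $Y$ satisfies

$$\beta(Y)\le2k+q.\tag{2}$$

Let $f$ be far. The edges bordering $f$ form a graph of minimum degree at least two, which contains a cycle. By Step 1, this cycle maps injectively to a cycle of the incidence graph. Thus $f$ has corners at seven or more row vertices.

We claim that each such vertex $u$ has degree at least three in $Y$. Let $e,e'$ be the edges of the corner. By Step 1, their labels $\{x\},\{y\}$ are distinct. Since $\ell(u)\ne\{x,y\}$, there are further edges at $u$. Suppose none of these lies in $Y$. Then the faces $f',f''$ on the other sides of $e,e'$ are not far. By $(*)$, the set

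$$\big(r(f')+\{x\}\big)+\big(r(f'')+\{y\}\big)$$

is null. Lemma 3 gives a potential for $f$ with $\alpha\le\rho$ that makes $d(e)$ null. This contradicts that $f$ is far, and proves the claim.

At most $\deg_Y u$ corners at $u$ belong to far faces. Therefore

$$7q\le\sum_{\deg_Yu\ge3}\deg_Yu\le3\sum_{u\in V(Y)}(\deg_Yu-2)\le6\beta(Y).$$

Together with (2), this gives $q\le12k$ and $\beta(Y)\le14k$.

**Step 4: Summing the charges.** Let $Y'\subseteq Y$ consist of the edges with non-null defect. By $(*)$ it has no vertex of degree one. Its edges therefore split into at most $3\beta(Y')\le42k$ paths and cycles whose inner vertices have degree two in $Y'$. By $(*)$ and Lemma 2(b), every defect along one of these differs from the first by a null set.

Each defect has $\tau\le2\rho^2+1$. Hence there is a single set $U$ of at most $42k(2\rho^2+1)$ rows such that every edge satisfies

$$d(e)=\partial S(e)+w(e),\qquad |S(e)|\le\sigma,\qquad w(e)\text{ covered by }U.$$

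Put $T(u)=\sum_{e\ni u}S(e)+c(u)$, adding the terms in rotation order. By (1), the image under $\partial$ of every partial sum has $\tau\le4\rho^2+|U|+1\le\sigma$. Lemma 2(b) gives $|T(u)|\le\sigma$. Moreover, $\partial T(u)=\sum_{e\ni u}w(e)$ is covered by $U$. So $T(u)\subseteq U$ by Lemma 2(a).

Every edge has two ends. Thus the total charge is $D=\sum_uT(u)\subseteq U$, and $\partial D=\sum_u\ell(u)=\varnothing$. Lemma 2(a), applied with the empty cover, gives $D=\varnothing$. ∎

#### Apices, vortices and clique-sums

Now let the system be $\Delta(t)$-wide, let $H$ be as in the structure theorem, and let $\varphi:V(H)\to\mathcal R$. A *labeling* gives each edge a set $\ell(uu')\subseteq\varphi(u)\cap\varphi(u')$. A vertex is *balanced* if its label sum $\ell(u)$ is $\varnothing$ or $\varphi(u)$. Its charge is defined as before.

**Lemma 5.** Let $Z$ be a clique of $H$, possibly empty. If all vertices outside $Z$ are balanced, then their total charge $D$ is contained in $\varphi(Z)$.

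*Proof.* We use induction on the number of bags.

*One bag.* Let $W$ be the image under $\varphi$ of $Z$ and the apices, so $|W|\le4k+9$. Delete the rows of $W$, and delete their variables from all other rows and from all labels. The resulting system is $3\sigma$-wide. Vertices mapped into $W$ now have only empty labels and are omitted from the diagram constructed below. The other vertices remain balanced and become its row vertices.

Replace each edge $e$ of $H_0$ by parallel paths of length two, one through a new variable vertex for each $x\in\ell(e)$.

Consider a vortex. Give each of its vertices the index of a bag containing it, with $u_j$ receiving $j$. Order its vertices by index, and place them in this order on the boundary of its disc. Remove the vortex edges and put a hub inside the disc. Join each vertex to the hub by one edge for every variable in the sum of its former vortex labels. All label sums are preserved, and the sum at the hub is empty.

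Take an initial segment of the order whose last vertex has index $j$. The sum of its hub labels equals the sum of the labels of the vortex edges leaving the segment. Every such edge has an end in $B_j$, by the interval property of path decompositions. So this sum is covered by $k+1$ rows. Including some of the edges of the next vertex requires at most one more row.

We have constructed a diagram, and Lemma 4 gives $D\subseteq W$. In the original system, $\partial D=\sum_{u\in Z}\ell(u)$ is covered by $\varphi(Z)$. Lemma 2(a) now gives $D\subseteq\varphi(Z)$.

*Several bags.* Root the decomposition at a bag containing $Z$. Let $B$ be a leaf bag other than the root, let $Z'$ be its intersection with its parent, and put $I=B\setminus Z'$. Apply the one-bag case to $H[B]$ and $Z'$, keeping only the labels of edges meeting $I$. The total charge $D_I$ of $I$ is then contained in $\varphi(Z')$.

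For $u\in Z'$, let $a_u$ be the sum of the labels of its edges into $I$. Then $\sum_ua_u=\partial D_I$. For each $R\in D_I$, choose $u_R\in Z'$ with $\varphi(u_R)=R$, and add $R$ to $a_{u_R}$. Every variable $x$ now belongs to an even number of the sets $a_u$. Pair the corresponding vertices, and add $\{x\}$ to the label of the edge joining each pair. These edges exist because $Z'$ is a clique. Finally, delete $I$.

The only label sums that change are those of the vertices $u_R$, each by $R$. So the vertices outside $Z$ remain balanced, and their total charge is $D+\{R\in D_I:u_R\in Z\}$. By induction this set lies in $\varphi(Z)$. Hence so does $D$. ∎

**Proof of Theorem 2.** We may replace $F$ by $H$. Let $Z$ be the given clique. The prescribed solutions combine into one assignment $a^*$ on the union of the rows in $\varphi(Z)$. We must solve the linear equations

$$
\sum_{x\in\varphi(u)}a_{u,x}=b_{\varphi(u)}\ \ (u\notin Z),\qquad a_{u,x}=a^*_x\ \ (u\in Z,\ x\in\varphi(u)),
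$$

$$
a_{u,x}+a_{u',x}=0\ \ (uu'\in E(H),\ x\in\varphi(u)\cap\varphi(u')).
$$

Consider a sum of these equations whose left side vanishes. The edge equations used define a labeling that is balanced outside $Z$. Let $D$ be the total charge outside $Z$. Since $\sum_{u\in Z}\ell(u)=\partial D$, the right side of the sum is

$$\sum_{R\in D}b_R+\sum_{x\in\partial D}a^*_x.$$

This vanishes, because $D\subseteq\varphi(Z)$ by Lemma 5 and $a^*$ solves every row in $\varphi(Z)$. The equations are therefore consistent. ∎

### A.3 The spectrum is simple

**Step 1: Blocks.** On a fiber of $v$, the constant function and the three functions $(-1)^{a_x}$, $x\in v$, form an orthogonal basis. Let $W_0$ be the space of functions on $G_b$ that are constant on every fiber. For each variable $x$, let $W_x$ be spanned by the functions that equal $(-1)^{a_x}$ on a single fiber $(v,i)$ with $x\in v$ and vanish elsewhere. The space of all functions is the orthogonal sum of $W_0$ and the spaces $W_x$.

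The function $(-1)^{a_x}$ sums to zero over a fiber, and also over either half obtained by fixing another variable. Hence all these spaces are invariant under the adjacency matrix.

Let $J_v$ be the symmetric tridiagonal matrix of order $m_v$ with diagonal $(-1,0,\dots,0)$ and $(i,i+1)$ entry $(-1)^i$. In the normalized bases above, the blocks are

$$
B_x=\bigoplus_{v\ni x}J_v+2C_x,\qquad
B_0=\Big(\bigoplus_vJ_v\oplus(0)\Big)+2C_0+4\Pi+4L.
$$

Here the summand $(0)$ belongs to the central node, and:

- $C_x$ is the adjacency matrix joining the ports of distinct triples containing $x$.
- $C_0$ joins the ports of distinct intersecting triples, and joins the central node to the last fiber of every gadget.
- $\Pi$ is the diagonal indicator matrix of the ports.
- $L$ is a symmetric integer matrix with zero diagonal.

None of these matrices depends on $b$.

**Step 2: Reduction modulo 2.** Write $m=m_v$ and $p=p_v$. For $z\in\overline{\mathbb F}_2\setminus\{0,1\}$, put

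$$\mu=z+z^{-1},\qquad\eta_i=\frac{z^{m+1-i}+z^{i-m-1}}{\mu}.$$

Then $\eta_m=1$ and $\eta_{m+1}=0$, and $\eta=(\eta_1,\dots,\eta_m)$ satisfies $(\mu I-J_v)\eta=(\eta_0+\eta_1)e_1$. Moreover,

$$\eta_1=\frac{z^p+z}{\mu z^{m+1}},\qquad\eta_0+\eta_1=\frac{(z+1)(z^p+1)}{\mu z^{m+1}}.$$

Consequently, the eigenvalues of $J_v$ modulo $2$ are the $m$ distinct nonzero elements $z+z^{-1}$, where $z$ is a primitive $p$-th root of unity. For such $z$,

$$\eta_1^2=1/\mu.\tag{3}$$

Different triples have disjoint sets of eigenvalues modulo $2$. Applying the same formulas to a triple $w\ne v$ shows that the $(1,1)$ entry of $(\mu I-J_w)^{-1}$ is

$$g_w=\frac1{z+1}+\frac1{z^{p_w}+1}.\tag{4}$$

Let $\mathcal O$ be the ring of integers of a finite unramified extension of $\mathbb Q_2$ whose residue field contains all these roots of unity. Its maximal ideal is $2\mathcal O$. Modulo $2$, the characteristic polynomial of each block splits into distinct linear factors. By Hensel's lemma, each block has distinct eigenvalues, all in $\mathcal O$.

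Only $B_0$ has an eigenvalue reducing to zero. It remains to fix a triple $v=\{x,y,y'\}$ and an eigenvalue $\mu$ of $J_v$ modulo $2$, and to separate the four eigenvalues of $B_x,B_y,B_{y'},B_0$ that reduce to $\mu$.

**Step 3: Calculation modulo 8.** Lift $\mu$ to an eigenvalue $\tilde\mu\in\mathcal O$ of $J_v$. Let $\xi$ be its eigenvector with last entry $1$, extended by zero outside the gadget. The tridiagonal recurrence shows that $\xi$ is integral and reduces to $\eta$. Also, $\eta^T\eta\ne0$. Otherwise symmetry would put $\eta$ in the image of $J_v-\mu I$, which is impossible for a simple eigenvalue.

Take one of the four blocks, and write $C$ for its matrix $C_x$, $C_y$, $C_{y'}$ or $C_0$. Let $\theta$ be its eigenvalue reducing to $\mu$. Since $\mu$ is simple in the reduced block, there is an integral eigenvector $\zeta\equiv\xi\pmod2$. On every summand $w\ne v$, including the central node with $J_w=(0)$, the eigenvector equation gives

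$$\zeta_w\equiv2(\tilde\mu I-J_w)^{-1}(C\xi)_w\pmod4.$$

Multiply the eigenvector equation by $\xi^T$. The vector $C\xi$ vanishes on the gadget of $v$, and $\xi^TL\xi\in2\mathcal O$. We obtain

$$
(\theta-\tilde\mu)\,\xi^T\zeta\equiv4\sum_{w\ne v}(C\xi)_w^T(\tilde\mu I-J_w)^{-1}(C\xi)_w+4\delta\xi_1^2\pmod8,
$$

where $\delta=1$ for $B_0$ and $\delta=0$ otherwise. Since $\xi^T\zeta$ is a unit, $\theta-\tilde\mu\in4\mathcal O$.

Divide by $4$ and reduce modulo $2$. For $B_0$, the central node contributes $1/\mu$, which cancels $\eta_1^2$ by (3). Put $\gamma_x=\sum_{w\ni x,\,w\ne v}g_w$. Up to the common nonzero factor $\eta_1^2/\eta^T\eta$, the four residues of $(\theta-\tilde\mu)/4$ are

$$\gamma_x,\qquad\gamma_y,\qquad\gamma_{y'},\qquad\gamma_x+\gamma_y+\gamma_{y'}.$$

**Step 4: These residues are distinct.** The sum of any two of them is a sum of $g_w$ over a nonempty set of triples $w\ne v$. Put $k_w=|p_w-p_v|$. By (P1), these numbers are distinct and lie between $4$ and $M^3$.

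We have $z^{p_v}=1$ and $1/(z^{-j}+1)=1+1/(z^j+1)$. So, by (4), the sum is the value at $z$ of

$$\epsilon_0+\frac{\epsilon_1}{X+1}+\sum_w\frac1{X^{k_w}+1}\in\mathbb F_2(X),\qquad\epsilon_0,\epsilon_1\in\mathbb F_2.$$

This rational function is nonzero. Write the largest $k_w$ as $2^jq$ with $q$ odd. At a primitive $q$-th root of unity, its term has a pole of order $2^j$. Another term with a pole of at least that order there would need an exponent divisible by $2^jq$, and there is none.

After clearing denominators, none of which vanishes at $z$, the numerator is a nonzero polynomial over $\mathbb F_2$ of degree at most $M^4$. By (P2), the degree of $z$ over $\mathbb F_2$ is larger. Hence the value at $z$ is nonzero.

The characteristic polynomial of $G_b$ thus has distinct roots in $\mathcal O$, so it is squarefree over $\mathbb Q$. Therefore $G_b$ has a simple spectrum. It is connected because it is regular and its degree is a simple eigenvalue. ∎

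### A.4 Non-isomorphism and asymmetry

Let $\pi:G_b\to G_{b'}$ be an isomorphism. The blocks have disjoint spectra that do not depend on $b$, so $\pi$ carries each $W_x$ to its counterpart. It therefore preserves the support of $W_x$, which is the union of the gadgets of the triples containing $x$. Intersecting two such supports shows that $\pi$ preserves every gadget.

Within a gadget, the port nodes are exactly those whose number of neighbors in some other gadget is $2$ modulo $4$. So $\pi$ maps ports to ports. Write $\pi(v,1,a)=(v,1,\pi_v(a))$.

If distinct triples $v,w$ share $x$, preservation of adjacency and non-adjacency gives

$$\pi_v(a)_x+a_x=\pi_w(a')_x+a'_x\qquad\text{for all }a,a'.$$

Every variable lies in at least two triples, so this common value $s_x$ depends only on $x$. The vector $s$ solves the system of triples with right-hand side $b+b'$. Its restriction to the original variables solves the original system with right-hand side $b+b'$.

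The original system has at least $2n$ rows and rank $n$. Choosing $b$ from $2^n$ different cosets of its column space proves part 1 of Theorem 1.

If $b=b'$, then $s=0$, so $\pi$ fixes every port node. Since the spectrum is simple, $\pi$ multiplies each eigenvector by a sign. An eigenvector in $W_x$ cannot vanish on all ports, because the tridiagonal recurrences would make it zero. Its sign is therefore $+1$. Thus $\pi$ fixes every function in every $W_x$. These functions separate the nodes, so $\pi$ is the identity. This proves part 3.

Finally, $n\le M\le n\Delta^{O(1)}\le n^2$ when $c$ is large. The number of nodes is $1+4\sum_vm_v\le5M^{10}\le n^{21}$. ∎

### A.5 Homomorphism counts and node identification

The *row of a node* $g=(v,i,a)$ is the row whose chain contains $v$. Let $d$ be a $(b+b')$-solution of this row, extended to its chain. Define

$$g+d=(v,i,a+d|_v)\in V(G_{b'}).$$

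Adjacency depends only on the two fibers and on the differences of the two assignments on common variables. Hence, if $d$ and $d'$ agree, then $g\sim g'$ in $G_b$ exactly when $g+d\sim g'+d'$ in $G_{b'}$. Adjacency to the central node is preserved as well.

Let $F$ be $K_t$-minor-free with at most $t$ roots. Making the roots pairwise adjacent gives a $K_{2t}$-minor-free graph $F^+$, because at least $t$ branch sets of a $K_{2t}$ model would avoid the roots.

Partition the homomorphisms from $F$ according to the fiber, or the central node, to which each vertex is sent. Fix one such assignment. Delete from $F^+$ the vertices sent to the central node, and map every other vertex to the row of its fiber. Theorem 2, with right-hand side $b+b'$, gives solutions $d_u$ that agree along edges. Translating the image of each $u$ by $d_u$ is a bijection between the homomorphisms into $G_b$ and those into $G_{b'}$ with this assignment.

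Summing over all assignments proves part 2 of Theorem 1 and completes the proof of that theorem. ∎

**Proof of Theorem 3.** Take $b=b'$ in the argument above. If $g,g'$ lie in one fiber, then $g'=g+d$ for a homogeneous solution $d$ of their row. Prescribing $d$ at the root proves part 1.

For part 2, suppose that the row of $g$ is disjoint from the rows of all non-central marked nodes. Prescribe $d$ at the first root and zero at the other non-central roots. These solutions agree, so the bijection replaces $g$ by $g'$ and fixes $g_1,\dots,g_s$.

By Lemma 1, the disjointness condition excludes only $t^{O(1)}$ gadgets. There are at least $n$ gadgets, and their sizes differ by a factor of at most two. The excluded fraction of nodes, including the central node, is at most $t^{O(1)}/n$. This is at most $n^{-1/2}$ when $c$ is large. ∎

### A.6 Proof for EPNN and equiEPNN

**Proof of Proposition 1.** Treat the central node as a fiber with no variables. We prove the following by induction on the layers, with all values and coefficients independent of $b$.

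- The feature $h_i$ depends only on the fiber of $i$.
- A column of $V$ that starts in $W_0$ is constant on each fiber.
- A column that starts in $W_x$ is a multiple of $(-1)^{a_x}$ on each fiber whose triple contains $x$, and is zero elsewhere.

By Appendix A.3, this holds initially for a suitable choice of eigenvector signs. That choice does not affect the features $h_i$.

Under the induction hypothesis, $V_i\odot V_j$ depends only on the two fibers and on the differences $a_x+a'_x$ on their common variables. Fix $i$ and let $j$ range over a fiber. If the two triples are equal, the differences run through the four even vectors. If they share one variable, the difference takes each value twice. Otherwise there are no differences. In each case the resulting multiset is independent of $a$ and $b$. This proves the induction step for $h_i$ and for the columns in $W_0$.

For a column in $W_x$, only fibers of $j$ whose triple contains $x$ contribute to the update. If $x$ also belongs to the triple of $i$, write

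$$(-1)^{a'_x}=(-1)^{a_x}(-1)^{a_x+a'_x}.$$

The contribution is then a multiple of $(-1)^{a_x}$, with a coefficient independent of $a$ and $b$.

Otherwise, the triple of $j$ contains a second variable outside the triple of $i$. Flipping it together with $x$ pairs the terms into opposites, so the contribution is zero. This completes the induction.

The final features therefore depend only on the fiber, and their multiset is the same for every $b$. ∎
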